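# Identifiability of Semiparametric Mixtures of Regressions by Differencing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of a theorem of Hunter and Young: a finite mixture of linear regressions through the origin, with a common but otherwise arbitrary error density, is identifiable when the support of the predictors contains a nonempty open set. The proof is one short induction on distribution functions, and it uses no characteristic functions, analytic continuation, or determinants. The same induction covers regression with an intercept when the slopes are distinct and the errors have median zero. In either setting, it shows that $2m$ equally spaced values of a single predictor suffice when there are known to be $m$ components.

## 1 Introduction

A mixture of regressions describes data in which every response follows one of several regression relationships, but the relationship that produced a given response is not recorded. In the semiparametric linear model of Hunter and Young (2011), the predictor $\mathbf X\in\mathbb R^p$ and the response $Y\in\mathbb R$ have joint density

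$$
\psi(\mathbf x,y)=h(\mathbf x)\sum_{j=1}^m\lambda_j f(y-\mathbf x^\top\boldsymbol\beta_j). \tag{1}
$$

Here $h$ is the density of $\mathbf X$, the weights $\lambda_j$ are positive and sum to one, and the vectors $\boldsymbol\beta_j\in\mathbb R^p$ are distinct. The error density $f$ need not be symmetric or smooth, and it need not have any moments.

To see the difficulty, suppose that the responses at one value of $\mathbf x$ form two clusters. This could reflect two regression planes with unimodal errors, or a single plane with bimodal errors. Hunter and Young proved that all such ambiguities disappear once $\mathbf x$ ranges over an open set.

This article derives their theorem from the fact that a periodic function tending to zero at $-\infty$ is zero. Section 2 reviews earlier arguments, Section 3 explains the idea and states the results, and Section 4 compares the proofs. Complete proofs appear in the Appendix.

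## 2 Three earlier approaches

Three lines of work establish the theorem or close relatives of it.

1. **Eliminating the error distribution:**

   Hunter and Young (2011) compare conditional characteristic functions at two predictor values and cancel the factors due to the errors. They treat the resulting identity with a Wronskian of order $2m^2$, matching the coefficient vectors one at a time and then the weights. A final appeal to analyticity recovers $f$.

2. **Analytic continuation in the predictor:**

   Model (1) is a random coefficient model $Y=\epsilon+\mathbf X^\top\mathbf B$ in which $\mathbf B$ takes finitely many values. Beran and Millar (1994) identify such models from an open set of predictors when $(\epsilon,\mathbf B)$ has compact support. Gaillac and Gautier (2021, Theorem 1 under Restriction 6) leave $\epsilon$ unrestricted, so their result covers model (1).

   Specializing their method gives the simplest earlier proof known to us. Let $\phi$ be the characteristic function of $f$. For each $t$, the function

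   $$
   E(e^{itY}\mid\mathbf X=\mathbf x)=\phi(t)\sum_{j=1}^m\lambda_j e^{it\mathbf x^\top\boldsymbol\beta_j} \tag{2}
   $$

   is analytic in $\mathbf x$, so the identity theorem determines it on all of $\mathbb R^p$. Setting $\mathbf x=\mathbf 0$ gives $\phi$, and the Fourier uniqueness theorem gives $f$. Finally, one fixes $t\ne0$ with $\phi(t)\ne0$ and recovers the $\lambda_j$ and $\boldsymbol\beta_j$ from the linear independence of exponentials.

3. **Component-specific errors:**

   Ma et al. (2021) extend identifiability to components with distinct slopes and separate mean-zero error densities. Their proof is in a supplement that we have not consulted. Kitamura and Laage (2018) allow nonlinear regression functions under further regularity conditions. They observe that identification comes from each component being shifted rigidly as the predictor changes, and they exploit this by taking limits of Fourier and Laplace transforms.

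Our proof uses the same rigid shifts, but without any transform. Its device, removing one summand at a time by differencing, is classical. It appears in proofs of the Darmois–Skitovich theorem (see Kagan et al., 1973) and, in multiplicative form, in Artin's (1944) proof that characters are linearly independent. Closest to our use is the theory of ridge functions, where a vanishing sum with pairwise independent directions is known, under mild regularity, to have polynomial summands (see Buhmann and Pinkus, 1999; Pinkus, 2013). Lemma 1 in the Appendix is a variant of that fact, which we prove from scratch. Our contribution is to notice that this device, applied to conditional distribution functions, gives the whole theorem.

## 3 Differencing and identifiability

Let $F$ be the distribution function of $f$. Under model (1), the conditional distribution function of $Y$ given $\mathbf X=\mathbf x$ is

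$$
G_{\mathbf x}(y)=\sum_{j=1}^m\lambda_jF(y-\mathbf x^\top\boldsymbol\beta_j). \tag{3}
$$

If two sets of parameters give the same $G$, subtraction yields a vanishing sum of terms $u_k(y-\mathbf x^\top\mathbf b_k)$, one for each coefficient vector $\mathbf b_k$ that occurs in either set. Each $u_k$ tends to zero at $-\infty$. We need to show that these terms cannot cancel one another.

Consider first two terms and one predictor, so that

$$
u_1(y-xb_1)+u_2(y-xb_2)=0,\qquad b_1\ne b_2.
$$

At $x=0$ this says that $u_2=-u_1$. At $x=1$ it then says that $u_1(y-b_1)=u_1(y-b_2)$. Thus $u_1$ is periodic, and so it is zero. When there are more terms, we take one step along the last regression plane and subtract. The last term is unchanged by this step and drops out, leaving a shorter sum of the same kind.

In the statements below, parameter sets are considered equal if they differ only in the labels of the components or in the values of the densities on null sets. The support of a random vector is the set of points all of whose neighborhoods have positive probability.

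**Theorem 1** *(No intercept; Hunter and Young, 2011)* *In model (1), suppose that the support of $\mathbf X$ contains a nonempty open subset of $\mathbb R^p$. Then $\psi$ determines $h$, $f$, $m$, and the pairs $(\lambda_j,\boldsymbol\beta_j)$.*

For regression with an intercept, write $\mathbf X=(1,\mathbf Z)$ and $\boldsymbol\beta_j=(\alpha_j,\boldsymbol\gamma_j)$, and let $h$ be the density of $\mathbf Z\in\mathbb R^{p-1}$. By the median of $f$ we mean $\inf\{s:F(s)\ge1/2\}$. Some such convention is needed, because if $F$ equals $1/2$ on an interval, asking only that zero be *a* median does not fix the intercepts.

**Corollary 1** *(Intercept; Hunter and Young, 2011)* *Suppose that the support of $\mathbf Z$ contains a nonempty open subset of $\mathbb R^{p-1}$, that the slopes $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_m$ are distinct, and that $f$ has median zero. Then no other $m$-component parameter set with median-zero errors gives the same distribution of $(\mathbf Z,Y)$.*

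The proof examines only finitely many predictor values, so it also gives the following.

**Corollary 2** *(Equally spaced design)* *Suppose that there is one real predictor and that $m$ is known. If there is an intercept, require median-zero errors and suppose that the slopes are distinct. Then the conditional distributions (3) at any $2m$ distinct, equally spaced predictor values determine $f$ and the pairs $(\lambda_j,\boldsymbol\beta_j)$.*

**Remark:** Hunter and Young note that an open set is more than is needed, and they leave aside the question of how many support points suffice. Corollary 2 gives a bound for equally spaced designs, which we do not claim is minimal. It applies to the simulation in their Section 6.2, where $m=2$ and the design consists of 100 equally spaced points.

## 4 Discussion

The original proof recovers the coefficients, the weights, and the error density in three separate stages. Here all three are read from one identity, Equation (6) below.

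The continuation argument based on Equation (2) is also brief, but it rests on three results: the identity theorem for analytic functions, the Fourier uniqueness theorem, and the linear independence of exponentials. The induction in Lemma 1 is essentially the textbook proof of the third result alone. Running it on distribution functions instead of exponentials makes the other two unnecessary, and it removes the need to avoid zeros of $\phi$. This is the sense in which the present proof is simpler. Beyond the routine passage from joint densities to conditional distributions, which both proofs require, it uses only subtraction and the limits of a distribution function at $\pm\infty$.

The two methods extend in different directions. Continuation handles coefficient distributions with infinite support, which our induction does not. Differencing applies unchanged to the finite designs of Corollary 2, where the identity theorem is unavailable.

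## A Identifiability

**Lemma 1** *Let $\mathbf x_0,\mathbf v,\mathbf b_1,\dots,\mathbf b_N\in\mathbb R^p$, with the numbers $\mathbf v^\top\mathbf b_k$ distinct, and let $u_1,\dots,u_N:\mathbb R\to\mathbb R$ tend to zero at $-\infty$. Suppose that*

$$
\sum_{k=1}^N u_k(y-\mathbf x^\top\mathbf b_k)=0\quad\text{for all }y\in\mathbb R \tag{4}
$$

*at each of the points $\mathbf x=\mathbf x_0,\ \mathbf x_0+\mathbf v,\ \dots,\ \mathbf x_0+(N-1)\mathbf v$. Then every $u_k$ is identically zero.*

**Proof:** We use induction on $N$, the case $N=1$ being immediate. Let $N>1$, and let $\mathbf x$ be any of the first $N-1$ points. Subtract Equation (4) at $(\mathbf x,y)$ from Equation (4) at $(\mathbf x+\mathbf v,\ y+\mathbf v^\top\mathbf b_N)$. The $N$th term cancels, leaving

$$
\sum_{k=1}^{N-1}w_k(y-\mathbf x^\top\mathbf b_k)=0\quad\text{for all }y\in\mathbb R, \tag{5}
$$

where $w_k(s)=u_k(s+c_k)-u_k(s)$ and $c_k=\mathbf v^\top(\mathbf b_N-\mathbf b_k)\ne0$. Each $w_k$ tends to zero at $-\infty$, so each is zero by the induction hypothesis. Hence for $k<N$ and every $s$,

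$$
u_k(s)=u_k(s-n|c_k|)\to0\quad\text{as the integer }n\to\infty.
$$

Thus $u_1=\dots=u_{N-1}=0$, and Equation (4) gives $u_N=0$. ■

**Proof of Theorem 1:** Suppose that a second parameter set, marked by tildes, gives the same $\psi$ almost everywhere. Integrating the response over $\mathbb R$ shows that $h=\tilde h$ almost everywhere. Integrating it over half-lines then shows that $G_{\mathbf x}=\tilde G_{\mathbf x}$ for all $\mathbf x$ in a set of probability one. The closure of that set contains the support of $\mathbf X$, and $F$ and $\tilde F$ are continuous, so $G_{\mathbf x}=\tilde G_{\mathbf x}$ throughout the support.

Let $\mathbf b_1,\dots,\mathbf b_N$ be the distinct coefficient vectors occurring in either parameter set. Let $a_k$ and $\tilde a_k$ be the weights that the two sets give to $\mathbf b_k$, an absent vector having weight zero. By Equation (3), the functions $u_k=a_kF-\tilde a_k\tilde F$ satisfy Equation (4) at every $\mathbf x$ in the support, and they tend to zero at $-\infty$.

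Take $\mathbf x_0$ in the interior of the support. Choose $\mathbf v$ outside the finitely many hyperplanes $\mathbf v^\top(\mathbf b_k-\mathbf b_\ell)=0$, $k\ne\ell$, and short enough that $\mathbf x_0,\dots,\mathbf x_0+(N-1)\mathbf v$ all lie in the support. Lemma 1 gives

$$
a_kF(s)=\tilde a_k\tilde F(s)\quad\text{for all }k\text{ and }s. \tag{6}
$$

Letting $s\to\infty$ gives $a_k=\tilde a_k$, so the two sets have the same coefficient vectors with the same weights. Summing Equation (6) over $k$ gives $F=\tilde F$, so $f=\tilde f$ almost everywhere. ■

**Proof of Corollary 1:** Suppose that a second $m$-component parameter set with median-zero errors gives the same distribution. As above, $h=\tilde h$ almost everywhere, and the conditional distribution functions agree throughout the support of $\mathbf Z$. Let $\mathbf b_1,\dots,\mathbf b_N\in\mathbb R^{p-1}$ be the distinct slopes occurring in either set, and put

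$$
u_k(s)=\sum_{j:\,\boldsymbol\gamma_j=\mathbf b_k}\lambda_jF(s-\alpha_j)-\sum_{j:\,\tilde{\boldsymbol\gamma}_j=\mathbf b_k}\tilde\lambda_j\tilde F(s-\tilde\alpha_j).
$$

Lemma 1, applied in $\mathbb R^{p-1}$ with points chosen as before, gives $u_k=0$ for every $k$. Letting $s\to\infty$ shows that the two sets give each slope the same total weight. The second set therefore contains all $m$ distinct slopes of the first, and since it has only $m$ components, it contains each exactly once. After relabeling,

$$
\tilde{\boldsymbol\gamma}_j=\boldsymbol\gamma_j,\qquad\tilde\lambda_j=\lambda_j,\qquad\tilde F(s-\tilde\alpha_j)=F(s-\alpha_j)\quad\text{for all }j\text{ and }s.
$$

Taking medians in the last identity gives $\tilde\alpha_j=\alpha_j$, and hence $\tilde F=F$. ■

**Proof of Corollary 2:** Two $m$-component parameter sets contain $N\le2m$ distinct slopes $b_k$ between them. If $v\ne0$ is the spacing of the design, the numbers $vb_k$ are distinct. Lemma 1 therefore applies at the first $N$ design points, with the functions $u_k$ from the proof of Theorem 1 or of Corollary 1, as appropriate. Those proofs make no further use of the predictor once $u_k=0$ is known, so their conclusions about $f$ and the pairs $(\lambda_j,\boldsymbol\beta_j)$ follow. ■
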